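# Entropy-Normalized Projection Scores for Customers with Dependent Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much noise dependence among a customer's labels adds to the entropy-normalized projection score used to segment customers. In a homogeneous population, the variance of this score is the variance of the log-likelihood divided by the squared entropy. For negatively dependent models on $d$ items, existing concentration inequalities bound the variance of the log-likelihood by $O(d\log^2 d)$. We show that strongly log-concave models attain this order, and that their scores can fail to concentrate at entropy of order $\sqrt d\log d$. Our main result is that every determinantal point process does much better. Its log-likelihood has variance $O(d(\log\log d)^2)$, with no assumption on the kernel. A finer form of the bound involves only the marginals. When purchases are sparse, it matches the variance under independent labels up to an absolute constant. We deduce the worst-case order of the score variance in the sparse regime and a guarantee for recovering determinantal segments.

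## 1. Introduction

A firm that groups customers by their preferences must compare people who have seen different items. Jagabathula, Subramanian and Venkataraman (2017), henceforth JSV, fit one pooled model and score each customer by the negative log-likelihood of that customer's labels. To allow for dependence among the labels, they divide by the entropy of the model on the observed items. Scores should then lie near $1$ in a homogeneous population, so that any spread signals the presence of segments.

The guarantees of JSV concern labels that are independent within each scored category. They therefore leave out the situation for which entropy normalization was introduced. We ask: *is the score as accurate under dependence as it is under independence?*

Some restriction is needed. Suppose that a model draws either the empty basket or a uniformly random basket, with equal probability. Its own samples then have scores near $0$ and $2$. We focus on negative dependence, which arises when items compete for a place in the basket. A standard model of this kind is the determinantal point process (Kulesza and Taskar 2012).

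Concentration inequalities for these models concern functions with bounded differences, and the log-likelihood is not such a function. When the kernel has eigenvalues near $0$ or $1$, exchanging two items can change the likelihood by an arbitrarily large factor. Smoothing repairs this at a cost of $\log^2 d$ in the variance.

Our approach bounds the variance by a *signed* sum over exchanges. Each exchange can be viewed from the intersection of its two baskets or from their union. Combining the two views shows that exchanges with large likelihood ratios contribute very little.

The paper has three contributions.

1. *A limit of entropy normalization.* For strongly log-concave models, the largest variance of the log-likelihood has order exactly $d\log^2 d$ (Theorem 1).
2. *A variance inequality for all determinantal models.* We replace $\log^2 d$ by $(\log\log d)^2$. For sparse purchases we obtain the order of independent labels, which is optimal (Theorems 2 and 3).
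3. *Recovery of segments.* We bound the misclassification probability when the segments are determinantal (Theorem 4).

We do not know whether the factor $(\log\log d)^2$ is needed for dense purchases.

### 1.1. Relevant literature

Our question lies between information theory and the theory of negative dependence. The variance of the log-likelihood is called the *varentropy*. Bobkov and Madiman (2011) showed that it is $O(d)$ for log-concave densities on $\mathbb R^d$; see Fradelizi et al. (2016) for the sharp form. Melbourne and Palafox-Castillo (2021) treat monotone log-concave laws on $\mathbb Z$. Theorem 1 shows that the linear bound fails for strongly log-concave laws on subsets.

For determinantal measures, Mészáros (2020) proves convergence of the entropy per item, which concerns the mean of the log-likelihood. Schwarze et al. (2019) bound the variance of a log-determinant. Their subset is sampled uniformly, and their bound depends on a condition number.

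Pemantle and Peres (2014) proved concentration of Lipschitz functions under negative dependence. Later developments include Anari et al. (2019), Hermon and Salez (2019), Adamczak and Polaczyk (2021) and Ercan (2026). Adding noise makes a log-likelihood Lipschitz, as in Polyanskiy and Wu (2016). Together these ideas give varentropy $O(d\log^2d)$, the best bound for arbitrary determinantal kernels that we can extract from earlier work. Theorem 1 shows that Lipschitz concentration alone cannot improve it.

Several of our tools are standard: the exterior algebra of determinantal measures (Lyons 2003), the ground-state identity for free fermions (Lemma A2), and the factorization norm for Schur multipliers (Pisier 2012). The new step is the estimate for large likelihood ratios in Lemma A6.

## 2. Setup and Model Families

Customer $i$ provides a binary label for each item in a fixed set $N(i)\subseteq[n]$. We identify the labels with the basket $X_i\subseteq N(i)$ of purchased items. For a model $f$, let $f^{(i)}$ be its marginal on $N(i)$. The score of JSV is

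$$\mathrm{pscore}_i=\frac{-\log f^{(i)}_{\rm pool}(X_i)}{H(f^{(i)}_{\rm pool})},$$

where $H$ denotes entropy and is assumed positive. Logarithms are natural, and $C,c>0$ are absolute constants that may change between appearances. We treat $f_{\rm pool}$ as fixed and do not study its estimation.

For a single customer, we relabel $N(i)$ as $[d]$ and write $\mu$ for the law of the basket $X$. Define

$$p_j=\Pr[j\in X],\qquad v_j=p_j(1-p_j),\qquad s=\sum_{j=1}^d v_j,\qquad V(\mu)=\operatorname{Var}(\log\mu(X)).$$

We call the population *homogeneous* if every customer follows the pooled model. In that case

$$\mathbb E[\mathrm{pscore}]=1,\qquad \operatorname{Var}(\mathrm{pscore})=V(\mu)/H(\mu)^2 .$$

The benchmark is the independent model with the same marginals, whose varentropy is

$$V_{\rm ind}=\sum_j v_j\log^2\frac{p_j}{1-p_j}.\tag{1}$$

**Definition 1 (Strongly log-concave model, SLC).** Let $\nu$ be a law on the subsets of $[n]$ of one fixed size. It is strongly log-concave if $\sum_S\nu(S)\prod_{j\in S}z_j$ and all its nonzero partial derivatives are log-concave on the positive orthant. An SLC model is a marginal of such a law.

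**Definition 2 (Determinantal model, DET).** The law $\mu$ is determinantal if there is a Hermitian matrix $0\preceq M\preceq I$, its kernel, with $\Pr[A\subseteq X]=\det M_A$ for every $A\subseteq[d]$.

Both families are closed under taking marginals, so our results allow any fixed pattern of missing labels. Every DET model is a marginal of one with a projection kernel, and hence is an SLC model (Lyons 2003, Anari et al. 2019).

We use two standard facts about DET models. The complement of $X$ is determinantal with kernel $I-M$. If $0\prec M\prec I$, then $\mu(x)$ is proportional to $\det W_x$, where $W=M(I-M)^{-1}$ is the *likelihood matrix*.

## 3. Theoretical Results

We first examine the larger family and then turn to determinantal models. The Appendix contains the proofs.

### 3.1. Strongly log-concave model family: limits of entropy normalization

**Theorem 1 (Fluctuations of projection scores under SLC model).** *Every SLC model on $d$ items satisfies*

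$$\sqrt{V(\mu)}\le 2\sqrt d\log d+3 .$$

*There are SLC models $\mu_d$ on $d$ items such that, as $d\to\infty$,*

$$V(\mu_d)\sim\frac18\Big(1-\frac2\pi\Big)d\log^2d,\qquad H(\mu_d)\sim\frac{\sqrt d\log d}{2\sqrt\pi}.$$

*In a homogeneous population following $\mu_d$, the score converges in distribution to $\sqrt{\pi/2}\,|\mathcal Z|$, where $\mathcal Z$ is standard normal.*

Thus $H/(\sqrt d\log d)\to\infty$ guarantees that the scores concentrate, and this threshold cannot be lowered. Missing labels are not the cause of the large varentropy. In the example, the law on the full catalog of $3d$ items has the same asymptotic varentropy.

### 3.2. Determinantal model family: concentration and recovery

#### 3.2.1. Concentration of projection scores.

The next theorem is our main result. Define

$$\mathcal V(\mu)=\sum_{j:\,v_j>0}v_j\Big(\log\frac1{v_j}+\log\log(s+16)\Big)^2 .$$

**Theorem 2 (Variance of the log-likelihood under DET model).** *Every determinantal law satisfies*

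$$V(\mu)\le C\,\mathcal V(\mu).$$

*In particular, $V(\mu)\le Cd\,(\log\log(d+16))^2$.*

Three features of the bound deserve comment.

1. It depends only on the marginals. It requires no decay of correlations and no bound on a condition number.
2. Suppose that $v_j\le\min\{3/16,\,1/\log(s+16)\}$ for all $j$. Comparison with (1) then gives $V(\mu)\le CV_{\rm ind}$. Independent labels are determinantal, so the bound has the optimal order for *every* such vector of marginals.
3. Without sparsity, the worst case lies between $cd$ and $Cd(\log\log(d+16))^2$. The lower bound comes from independent labels with $p_j=1/4$.

The bound can also be expressed through the entropy, which the segmentation algorithm already uses.

**Theorem 3 (Worst-case variance of projection scores under DET model).** *In a homogeneous population with a DET model on $d$ items and entropy $H$,*

$$\operatorname{Var}(\mathrm{pscore})\le C\,\frac{\log(ed/H)+(\log\log(H+16))^2}{H}.$$

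*If $1\le H\le d\exp\{-(\log\log(d+16))^2\}$, then the largest variance among DET models with these values of $d$ and $H$ has order $\log(ed/H)/H$. Independent, identically distributed labels attain this order.*

The scores therefore concentrate whenever $H/\log d\to\infty$. This threshold is sharp. For independent labels with $p_j=a/d$ and fixed $a>0$, we have $H\sim a\log d$, and the score converges in distribution to $\mathrm{Poisson}(a)/a$.

#### 3.2.2. Sufficient conditions for recovering the segments.

Suppose now that there are $K$ segments, that segment $k$ follows a DET model $f_k$, and that customer $i$ belongs to segment $z_i$. Let $h_{ik}$ be the mean of $\mathrm{pscore}_i$ under $f_k$. This is the normalized cross-entropy of JSV. Like them, we analyze a classifier that knows these means:

$$\hat z_i\in\arg\min_k|\mathrm{pscore}_i-h_{ik}|.$$

**Theorem 4 (Recovery of segments under DET model).** *Suppose that the laws $f_k^{(i)}$ and $f^{(i)}_{\rm pool}$ are strictly positive. Suppose also that changing one label changes each $\log(f_k^{(i)}/f^{(i)}_{\rm pool})$ by at most $\beta>0$. If $\gamma_i=\min_{k\ne k'}|h_{ik}-h_{ik'}|>0$, then*

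$$\Pr[\hat z_i\ne z_i]\le C\,\frac{\mathcal V(f^{(i)}_{z_i})+\beta^2s}{\gamma_i^2\,H(f^{(i)}_{\rm pool})^2},$$

*where $s$ is computed under $f^{(i)}_{z_i}$.*

The assumption limits the differences between the models, while each model may be nearly singular. For example, it holds for every $N(i)$ if the likelihood matrices satisfy $e^{-\beta}W_{\rm pool}\preceq W_k\preceq e^\beta W_{\rm pool}$. Indeed, let $I_{N(i)^c}$ be the coordinate projection onto the unobserved items. The conditional odds of an observed label are Schur complements of principal submatrices of $W+I_{N(i)^c}$, and Schur complements preserve these inequalities.

## 4. Conclusions

The accuracy of entropy normalization depends on the form of negative dependence. Strongly log-concave models may require entropy well above $\sqrt d\log d$. Determinantal models require only entropy well above $\log d$. For sparse purchases, their scores are as accurate as in the independent case, up to a constant.

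Two questions remain open. The first is whether the term $\log\log(s+16)$ can be deleted from Theorem 2. The second is whether the theorem extends to all strongly Rayleigh laws, including determinantal processes conditioned on the basket size.

## References

Adamczak R, Polaczyk B (2021) Concentration inequalities for some negatively dependent binary random variables. arXiv:2108.12636.

Anari N, Liu K, Oveis Gharan S, Vinzant C (2019) Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *Proc. STOC*.

Anari N, Oveis Gharan S, Vinzant C (2018) Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. *Proc. FOCS*.

Bobkov S, Madiman M (2011) Concentration of the information in data with log-concave distributions. *Ann. Probab.* 39.

Brändén P, Huh J (2020) Lorentzian polynomials. *Ann. of Math.* 192.

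Ercan E (2026) Lorentzian entropy, subgaussian matrix concentration, and sharp functional inequalities for all matroids. arXiv:2611.00626.

Fradelizi M, Madiman M, Wang L (2016) Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*.

Hermon J, Salez J (2019) Modified log-Sobolev inequalities for strong-Rayleigh measures. arXiv:1902.02775.

Jagabathula S, Subramanian L, Venkataraman A (2017) A model-based projection technique for segmenting customers. arXiv:1701.07483.

Kulesza A, Taskar B (2012) Determinantal point processes for machine learning. *Found. Trends Mach. Learn.* 5.

Lyons R (2003) Determinantal probability measures. *Publ. Math. IHÉS* 98.

Melbourne J, Palafox-Castillo G (2021) A discrete complement of Lyapunov's inequality and its information theoretic consequences. arXiv:2111.06997.

Mészáros A (2020) Limiting entropy of determinantal processes. *Ann. Probab.* 48.

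Pemantle R, Peres Y (2014) Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.* 23.

Pisier G (2012) Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49.

Polyanskiy Y, Wu Y (2016) Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory* 62.

Schwarze AC, Chodrow PS, Porter MA (2019) Log-minor distributions and an application to estimating mean subsystem entropy. arXiv:1901.09456.

# Appendix

From here on, both $i$ and $j$ index items. The following smoothing lemma is used for both model families.

**Lemma A1.** *Let $X\sim\mu$ be any random subset of $[d]$. For $\epsilon\in(0,1]^d$, define*

$$Z_\epsilon(x)=\sum_z\mu(z)\prod_{j\in x\triangle z}\epsilon_j,\qquad \pi_j(x)=\epsilon_j\,\partial_{\epsilon_j}\log Z_\epsilon(x),\qquad D(x)=\sum_j\pi_j(x).$$

*Then the following hold.*

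*(i) $Z_\epsilon\ge\mu$ and $\mathbb E[Z_\epsilon(X)/\mu(X)]\le\exp(\sum_j\epsilon_j)$.*

*(ii) $Z_\epsilon(x\triangle\{j\})/Z_\epsilon(x)\le\min\{1/\epsilon_j,\ 1+\pi_j(x)/\epsilon_j\}$.*

*(iii) $\mathbb E\,2^{D(X)}\le\exp(2\sum_j\epsilon_j)$.*

*Proof.* Part (i) follows from $\sum_xZ_\epsilon(x)=\prod_j(1+\epsilon_j)$, and it holds for all positive $\epsilon$.

Choose $z$ with probability proportional to its term in $Z_\epsilon(x)$. Then $\pi_j(x)=\Pr[j\in x\triangle z]$. The ratio in (ii) equals $\pi_j/\epsilon_j+(1-\pi_j)\epsilon_j$, which gives both bounds.

By Jensen's inequality, $2^{D(x)}\le Z_{2\epsilon}(x)/Z_\epsilon(x)\le Z_{2\epsilon}(x)/\mu(x)$. Part (i) now gives (iii). ∎

## A. Strongly log-concave (SLC) model

*Proof of Theorem 1.* **Upper bound.** Let $\mu$ be the marginal on $[d]$ of a strongly log-concave law $\nu$ on sets of size $r\ge1$. Draw $S\sim\nu$ and delete a uniformly chosen element. Complete the remainder to a set $S'$ with probability proportional to $\nu(S')$. This chain has spectral gap at least $1/r$ (Anari et al. 2019, Theorem 1.1). That is, for every $F$,

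$$\operatorname{Var}F(S)\le\frac r2\,\mathbb E(F(S)-F(S'))^2 .$$

Take $F(S)=\log Z_\epsilon(S\cap[d])$ with $\epsilon_j=1/d$. By Lemma A1(ii), $|F(S)-F(S')|\le2\log d$. The deleted and added elements have the same law, and each lies in $[d]$ with probability at most $d/r$. Hence $\operatorname{Var}F\le4d\log^2d$.

The remainder $Y=F(S)-\log\mu(S\cap[d])$ is nonnegative, and Lemma A1(i) gives $\mathbb EY^2\le2\,\mathbb Ee^Y\le2e<9$. The bound follows.

**The example.** A homogeneous polynomial with nonnegative coefficients is strongly log-concave exactly when it is Lorentzian (Brändén and Huh 2020, Theorem 2.30). We use two further facts from that paper.

- The polynomial $\sum_k\binom rk a_kx^{r-k}y^k$ is Lorentzian if $(a_k)$ is nonnegative and log-concave with no internal zeros (Example 2.26).
- Polarization preserves the Lorentzian property (Proposition 3.1). It replaces $x^k$ by $e_k(x_1,\dots,x_m)/\binom mk$, where $e_k$ is the elementary symmetric polynomial and $m$ is at least the degree in $x$.

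Polarize $\sum_{k=0}^d\binom{2d}{d+k}x^{d-k}y^{d+k}$ with $d$ variables for $x$ and $2d$ variables for $y$. Let $\nu_d$ be the resulting law, and let $\mu_d$ be its marginal on the first $d$ items.

Under $\mu_d$, the number $B$ of absent items has probabilities $b_k\propto\binom{2d}{d+k}$ for $0\le k\le d$. Given $B$, the absent set is uniform. Therefore

$$-\log\mu_d(X)=\log\binom dB-\log b_B .$$

The variable $B$ is a centered binomial conditioned to be nonnegative. The central limit theorem and Hoeffding's inequality show that $B/\sqrt{d/2}$ converges to $|\mathcal Z|$ in distribution, with all moments.

Since $\mathbb E[1/b_B]=d+1$, the term $\log b_B$ has $L^2$ norm $O(\log d)$. The bounds $(d/k)^k\le\binom dk\le(ed/k)^k$ give

$$\Big|\log\binom dB-\tfrac12B\log d\Big|\le B\big(1+|\log(B/\sqrt d)|\big),$$

where the right side is read as $0$ when $B=0$. It has $L^2$ norm $O(\sqrt d)$. Thus $-\log\mu_d(X)$ equals $\frac12B\log d$ up to an error of $L^2$ norm $O(\sqrt d)$, which proves all three limits.

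The negative log-likelihood under $\nu_d$ is $\log\binom dB$ plus a constant, so it has the same asymptotic variance. ∎

## B. Determinantal (DET) model

Both sides of Theorem 2 are continuous in $M$. We may therefore assume that $0\prec M\prec I$, so that $\mu>0$ and all $v_j>0$.

Inner products are conjugate-linear in the first argument. For a smooth, compactly supported function $\phi$, write $\phi(u)=\int\hat\phi(\theta)e^{\mathrm i\theta u}\,d\theta$.

### B.1. A signed variance inequality

The matrix

$$P=\begin{pmatrix}M&\sqrt{M(I-M)}\\ \sqrt{M(I-M)}&I-M\end{pmatrix}$$

is an orthogonal projection of rank $d$. Let $\psi\in\bigwedge^d\mathbb C^{2d}$ be the wedge product of an orthonormal basis of its range. Its coordinates satisfy $|\psi(S)|^2=\det P_S$. If $S$ has this law, then $S\cap[d]\sim\mu$ (Lyons 2003).

We call the items outside $[d]$ *hidden*. A function of baskets is extended to subsets of $[2d]$ by ignoring hidden items.

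Let $c_j^*$ be exterior multiplication by the $j$th coordinate vector, and let $c_j$ be its adjoint. We use the standard relations

$$c_i^*c_j=-c_jc_i^*\quad(i\ne j),\qquad \Big\|\sum_jz_jc_j\Big\|\le\|z\|_2,\qquad\Big\|\sum_jz_jc_j^*\Big\|\le\|z\|_2.\tag{A1}$$

An *exchange* is a triple $(S,i,j)$ with $|S|=d$, $i\in S$ and $j\notin S$. For each exchange, write

$$S'=S-i+j,\qquad T=S-i,\qquad U=S+j,\qquad\Delta F=F(S')-F(S).$$

Set $u_T(i)=(c_i\psi)(T)$ and $w_U(j)=(c_j^*\psi)(U)$. Up to signs, $u_T(i)$ and $w_U(j)$ equal $\psi(S)$, while $u_T(j)$ and $w_U(i)$ equal $\psi(S')$. Give the exchange the weight

$$q=P_{ij}\,\overline{u_T(i)}\,u_T(j)=-P_{ij}\,\overline{w_U(j)}\,w_U(i).\tag{A2}$$

The two expressions agree by the $(S,S')$ entry of the first relation in (A1). For a function $\omega$ on exchanges, put $\Lambda(\omega)=\sum q\,\omega$. The weights may be negative or complex, and reversing an exchange conjugates its weight.

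**Lemma A2.** *Every real function $F$ satisfies $\operatorname{Var}F(X)\le\frac12\Lambda((\Delta F)^2)$.*

*Proof.* Put $A=I-P$ and $\mathcal N=\sum_{i,j}A_{ij}c_i^*c_j$. In a wedge basis built from eigenvectors of $P$, the operator $\mathcal N$ counts the factors in $\ker P$. On $\bigwedge^d\mathbb C^{2d}$, its kernel is therefore spanned by $\psi$, and its other eigenvalues are at least $1$. Hence

$$\operatorname{Var}F\le\langle F\psi,\mathcal NF\psi\rangle=\sum_T\sum_{i,j\notin T}A_{ij}\,\overline{u_T(i)}\,u_T(j)\,F(T+i)F(T+j).$$

Each $u_T$ is a linear combination of the factors of $\psi$, so $Au_T=0$. We can thus replace $F(T+i)F(T+j)$ by $-\frac12(F(T+i)-F(T+j))^2$ without changing the sum. Finally, $A_{ij}=-P_{ij}$ for $i\ne j$. ∎

**Lemma A3.** *Let $E\subseteq[d]$, let $F$ be real, and let $\phi$ be smooth and compactly supported. Then*

$$\big|\Lambda\big(\phi(\Delta F)\,\mathbf 1[i\in E\text{ or }j\in E]\big)\big|\le2\|\hat\phi\|_1\sum_{j\in E}v_j .$$

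*Proof.* Fix a real $\theta$, and put $\psi_\theta=e^{\mathrm i\theta F}\psi$ and $\Gamma_{ij}=\langle c_i\psi_\theta,c_j\psi_\theta\rangle$. The sum of $q\,e^{\mathrm i\theta\Delta F}$ over exchanges with a given pair $(i,j)$ is $P_{ij}\Gamma_{ij}$.

By (A1), $0\preceq\Gamma\preceq I$, and $\Gamma_{ii}=p_i$ for $i\in[d]$. Since $\Gamma^2\preceq\Gamma$, we get $\sum_{j\ne i}|\Gamma_{ij}|^2\le v_i$. The same holds for $P$, so $\sum_{j\ne i}|P_{ij}\Gamma_{ij}|\le v_i$. Sum over the rows and columns indexed by $E$, and integrate against $\hat\phi$. ∎

### B.2. Two bounds for sums over exchanges

Fix a nonempty set $J\subseteq[d]$. In Sections B.2–B.4, all exchanges have $i,j\in J$, and $\Lambda_J$ denotes the corresponding part of $\Lambda$.

The *factorization norm* of an array $(\omega_{ij})_{i\ne j}$ is the infimum of $\max_i\|\xi_i\|\max_j\|\xi_j'\|$ over Hilbert space representations $\omega_{ij}=\langle\xi_i,\xi'_j\rangle$. It is unchanged by transposition and conjugation. Direct sums give the triangle inequality, and tensor products give submultiplicativity under entrywise products.

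A function $\omega$ on exchanges gives one array for each fixed $T$. Let $\|\omega\|_\downarrow$ be the largest factorization norm of these arrays. Define $\|\omega\|_\uparrow$ in the same way by fixing $U$.

**Lemma A4.** *For a real function $\alpha(x,j)$, put $[\alpha]^2=\mathbb E\sum_{j\in J}\alpha(X,j)^2$. Then*

$$|\Lambda_J(\alpha(S,i)\,\omega)|,\ \ |\Lambda_J(\alpha(S',j)\,\omega)|\ \le\ \|\omega\|_\downarrow\,[\alpha]\sqrt{|J|},$$

$$|\Lambda_J(\alpha(S,j)\,\omega)|\ \le\ \|\omega\|_\uparrow\,[\alpha]\sqrt{|J|}.$$

*Proof.* The off-diagonal part of $P$ is a difference of two matrices between $0$ and $I$, so its operator norm is at most $1$. This remains true after tensoring with an identity.

Use the first expression in (A2). The contribution of a fixed $T$ to the first sum has modulus at most

$$\|\omega\|_\downarrow\Big(\sum_{i\in J\setminus T}\alpha(T+i,i)^2|\psi(T+i)|^2\Big)^{1/2}\Big(\sum_{j\in J\setminus T}|\psi(T+j)|^2\Big)^{1/2}.$$

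Sum over $T$ and apply Cauchy–Schwarz. The second bound is symmetric. For the third, fix $U$ and use the second expression in (A2), with $S=U-j$ and $S'=U-i$. ∎

### B.3. Adding noise to the labels

For $0\le t\le1$, let $\mu_t$ be the law obtained by flipping each label $j$ independently with probability $\eta_j=(1-e^{-tv_j})/2$. For each exchange, define

$$a=\frac{\mu_t(T)}{\mu_t(S)},\qquad b=\frac{\mu_t(U)}{\mu_t(S)},\qquad\kappa=\frac{\mu_t(S')}{\mu_t(S)},\qquad y=\frac{ab}\kappa,\qquad\rho=t\,\partial_t\log\kappa .$$

**Lemma A5.** *Let $0<t\le1$, and let $\|\cdot\|$ be either $\|\cdot\|_\downarrow$ or $\|\cdot\|_\uparrow$. Then the following hold.*

*(i) $\|1-y\|\le1$, and $\|y/(y+u)\|\le2\min\{1,1/u\}$ for $u>0$.*

*(ii) $\|\rho\|\le6$, and $\|(1-y)^R\rho\|\le6/\sqrt R$ for every integer $R\ge1$.*

*(iii) $\|\phi(L^{-1}\log\kappa)\|\le\|\hat\phi\|_1$ for $L>0$ and smooth, compactly supported $\phi$.*

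*Proof.* **The noisy kernel.** Put $\Upsilon=\operatorname{diag}(v_j)$ and $\eta=\operatorname{diag}(\eta_j)$. The noisy basket contains a set $A$ with probability $\mathbb E\prod_{j\in A}(\eta_j+e^{-tv_j}\mathbf 1[j\in X])$. Expanding this product shows that $\mu_t$ is determinantal with kernel

$$M_t=\eta+e^{-t\Upsilon/2}Me^{-t\Upsilon/2}=\tfrac12I+e^{-t\Upsilon/2}(M-\tfrac12I)e^{-t\Upsilon/2}.$$

Both $M_t$ and $I-M_t$ dominate $\eta$. For $Q=M_t(I-M_t)$, this gives $Q^{-1}=M_t^{-1}+(I-M_t)^{-1}\preceq2\eta^{-1}$. Since $\eta_j\ge tv_j/3$, we obtain $t\Upsilon\preceq6Q$.

The matrix $B=M_t-\frac12I$ commutes with $Q$ and has norm at most $1/2$. Moreover, $\dot M_t=-\frac12(\Upsilon B+B\Upsilon)$. For every vector $\xi$, Cauchy–Schwarz gives

$$|\langle\xi,t\dot M_t\xi\rangle|\le6\langle\xi,Q\xi\rangle^{1/2}\langle B\xi,QB\xi\rangle^{1/2}\le3\langle\xi,Q\xi\rangle .$$

The likelihood matrix $W_t$ has derivative $(I-M_t)^{-1}\dot M_t(I-M_t)^{-1}$. Consequently,

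$$-3W_t\preceq t\dot W_t\preceq3W_t.\tag{A3}$$

Property (A3) is preserved by taking inverses and principal submatrices. It is therefore preserved by Schur complements.

**A representation by unit vectors.** Fix $T$, and let $G$ be the Schur complement in $W_t$ of the block indexed by $T\cap[d]$. Then

$$\frac{\mu_t(S)}{\mu_t(T)}=G_{ii},\qquad\frac{\mu_t(S')}{\mu_t(T)}=G_{jj},\qquad\frac{\mu_t(U)}{\mu_t(T)}=G_{ii}G_{jj}-|G_{ij}|^2 .$$

Let $g_i$ be the normalized $i$th column of $G^{1/2}$. Put $Y=G^{-1/2}(t\dot G)G^{-1/2}$ and $z_i=\langle g_i,Yg_i\rangle$. The matrix $Y$ is Hermitian with operator norm at most $3$, and

$$1-y=|\langle g_i,g_j\rangle|^2,\qquad\rho=z_j-z_i.\tag{A4}$$

When $U$ is fixed, apply the same construction to the complementary basket, whose likelihood matrix is $W_t^{-1}$. This gives (A4) with the sign of $\rho$ reversed. It thus suffices to derive (i) and (ii) from (A4).

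**Part (i).** We have $1-y=\langle g_i\otimes\bar g_i,\,g_j\otimes\bar g_j\rangle$. Hence $\|1-y\|\le1$ and $\|y\|\le2$. The series

$$\frac u{y+u}=\frac u{1+u}\sum_{k\ge0}\Big(\frac{1-y}{1+u}\Big)^k$$

has norm at most $1$. The two bounds follow by writing $y/(y+u)$ as $1-u/(y+u)$ and as $(y/u)\cdot u/(y+u)$.

**Part (ii).** The first bound follows from $|z_i|\le3$. For the second, let $h_i=g_i^{\otimes R}$. Let $Y_R$ be the average of the $R$ operators that apply $Y$ to one tensor factor.

Then $Y_Rh_i=z_ih_i+k_i$, where $k_i$ is the average of $R$ orthogonal vectors of length at most $3$. Thus $k_i$ has length at most $3/\sqrt R$. Since $Y_R$ is Hermitian,

$$(z_j-z_i)\langle h_i,h_j\rangle=\langle k_i,h_j\rangle-\langle h_i,k_j\rangle .$$

The right side has factorization norm at most $6/\sqrt R$. Multiplying by $\overline{\langle h_i,h_j\rangle}$ proves the claim.

**Part (iii).** The function $\kappa^{\mathrm i\theta/L}$ is a function of $S$ times a function of $S'$, each of modulus one. Both its norms are at most $1$. Integrate against $\hat\phi$. ∎

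### B.4. Exchanges with large likelihood ratios

Fix a smooth even function $\zeta$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define

$$\chi_0(u)=u^2\zeta(u),\qquad\chi(u)=u^2\big(\zeta(u/2)-\zeta(u)\big)\mathbf 1[u>0].$$

The function $\chi$ is smooth and supported in $[1,4]$, and

$$u^2=\chi_0(u)+\sum_{L\in\{1,2,4,\dots\}}L^2\big(\chi(u/L)+\chi(-u/L)\big).\tag{A5}$$

**Lemma A6.** *Let $F=\log\mu$, $v_*=\min_{j\in J}v_j$ and $\sigma=s/v_*$. If $L\ge4\log(1/v_*)$, then*

$$|\Lambda_J(\chi(\Delta F/L))|\le C\sigma\,e^{-L/12}\log(s+16).$$

*Proof.* Put $\Theta(t)=\Lambda_J(\chi(L^{-1}\log\kappa))$. We must bound $\Theta(0)$. Note that $|J|\le\sigma$.

For $t>0$, the law $\mu_t$ is proportional to the function $Z_\epsilon$ of Lemma A1, with

$$\epsilon_j=\tanh(tv_j/2)\in[tv_j/3,\ tv_j/2].$$

At $t=1$, Lemma A1(ii) gives $\kappa\le9/v_*^2<e^L$. Hence $\Theta(1)=0$. Also,

$$t\,\Theta'(t)=L^{-1}\Lambda_J(\omega_0\rho),\qquad\omega_0=\chi'(L^{-1}\log\kappa).$$

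The function $\omega_0$ vanishes unless $\kappa\ge e^L$. By Lemma A5(iii), both its norms are at most $C$.

Lemma A1(iii) gives $\mathbb E2^{D(X)}\le e^{ts}$, and so $\mathbb ED(X)\le2ts$. Set $\lambda(x,j)=\mu_t(x\triangle\{j\})/\mu_t(x)$, so that $a=\lambda(S,i)$ and $b=\lambda(S,j)$. By Lemma A1(ii),

$$\mathbb E\sum_{j\in J}\lambda(X,j)\le|J|+\frac{3\,\mathbb ED(X)}{tv_*}\le7\sigma.\tag{A6}$$

**Sums containing a factor $y$.** Suppose that $\omega$ vanishes unless $\kappa\ge e^L$, and that both its norms are at most $m$. We claim that

$$|\Lambda_J(y\,\omega)|\le Cm\,\sigma e^{-L/4}.\tag{A7}$$

Put $\tau=e^{L/2}$ and $w=\tau b/\kappa=\tau y/a$. Then

$$y=y\,\frac a{a+\tau}+\frac{yw}{y+w}=y\,\frac a{a+\tau}+\int_0^\infty\mathbf 1[w>u]\Big(\frac y{y+u}\Big)^2du.\tag{A8}$$

For the first term, use the first bound of Lemma A4 with $\alpha=\lambda/(\lambda+\tau)$. Since $\alpha^2\le\lambda/\tau$, (A6) gives $[\alpha]^2\le7\sigma/\tau$. This term contributes at most $Cm\sigma/\sqrt\tau$.

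For the integral, note that $w=\tau\mu_t(U)/\mu_t(U-i)$ depends only on $U$ and $i$. Hence $\|\mathbf 1[w>u]\|_\uparrow\le1$. Wherever $\omega\ne0$, the inequality $w>u$ forces $b>u\tau$. We may therefore insert the factor $\mathbf 1[\lambda(S,j)>u\tau]$.

Apply the third bound of Lemma A4 with $\alpha=\mathbf 1[\lambda>u\tau]$. By (A6), $[\alpha]^2\le7\sigma/(u\tau)$. Together with Lemma A5(i), this bounds the contribution of the integral by

$$\frac{Cm\sigma}{\sqrt\tau}\int_0^\infty\min\{1,u^{-2}\}\,u^{-1/2}\,du .$$

The integral is finite, which proves (A7).

**A bound at every noise level.** For an integer $R\ge1$, write

$$\omega_0\rho=\omega_0\rho\,(1-y)^R+y\,\omega,\qquad\omega=\omega_0\rho\sum_{k=0}^{R-1}(1-y)^k .$$

By Lemma A5(ii) and Lemma A4 with $\alpha=1$, the first term contributes at most $C\sigma/\sqrt R$. Both norms of $\omega$ are at most $CR$, so (A7) bounds the second contribution by $CR\sigma e^{-L/4}$. Choosing $R=\lceil e^{L/6}\rceil$ gives

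$$|t\,\Theta'(t)|\le CL^{-1}\sigma e^{-L/12}.\tag{A9}$$

**A bound at small noise levels.** We have $\rho=r(S')-r(S)$, where

$$r(x)=t\,\partial_t\log Z_\epsilon(x)=\sum_j\pi_j(x)\,\frac{t\dot\epsilon_j}{\epsilon_j}.$$

Concavity of $\tanh$ on $[0,\infty)$ gives $0\le r\le D$. If $ts\le1$, then $\mathbb ED^2\le C\,\mathbb E(2^D-1)\le Cts$. The first two bounds of Lemma A4, with $\alpha(x,j)=r(x)$, give

$$|t\,\Theta'(t)|\le CL^{-1}\sigma\sqrt{ts}.\tag{A10}$$

**Integration.** Let $t_0=e^{-L}/(s+1)$. Use (A10) below $t_0$ and (A9) above it. Since $L\ge1$,

$$|\Theta(0)|\le\frac{C\sigma}L\Big(e^{-L/2}+e^{-L/12}\big(L+\log(s+1)\big)\Big)\le C\sigma e^{-L/12}\log(s+16).\qquad∎$$

### B.5. Concentration of scores and recovery of segments

*Proof of Theorem 2.* Let $F=\log\mu$. Lemma A2, equation (A5) and reversal of exchanges give

$$V(\mu)\le\tfrac12|\Lambda(\chi_0(\Delta F))|+\sum_{L\in\{1,2,4,\dots\}}L^2\,|\Lambda(\chi(\Delta F/L))|.$$

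Exchanges of two hidden items have $\Delta F=0$ and contribute nothing. Lemma A3 with $E=[d]$ therefore bounds the first term by $Cs$.

Define $L_j=24\big(\log(1/v_j)+\log\log(s+16)\big)$. For each $L$, let $J=\{j\in[d]:L_j\le L\}$. If $J$ is nonempty, then

$$\frac{\log(s+16)}{v_*}\le e^{L/24},\qquad|J|\le se^{L/24}.$$

We divide the remaining exchanges into three groups.

**At least one item lies in $[d]\setminus J$.** Lemma A3, applied to $F/L$, bounds this contribution by $C\sum_{j:L_j>L}v_j$.

**Both items lie in $J$.** Lemma A6 bounds this contribution by $Cse^{-L/24}$.

**One item lies in $J$ and the other is hidden.** Fix $i\in J$ and let $j$ range over hidden items. Then $\Delta F=F(T)-F(T+i)$ does not depend on $j$, so the contribution is

$$\sum_{T\not\ni i}\overline{u_T(i)}\,\chi(\Delta F/L)\,\Big(\sum_{j>d}P_{ij}c_j\psi\Big)(T).$$

By (A1), the vector in parentheses has norm at most $1$. By Cauchy–Schwarz, the sum has modulus at most

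$$C\Pr\big[i\in X,\ \mu(X-i)\ge e^L\mu(X)\big]^{1/2}\le Ce^{-L/2}.$$

The last step sums $\mu(x)\le e^{-L}\mu(x-i)$ over the event. When $j\in J$ and $i$ is hidden, use the second expression in (A2). The same argument applies, with the event $\{j\notin X,\ \mu(X+j)\ge e^L\mu(X)\}$. This group contributes at most $C|J|e^{-L/2}\le Cse^{-L/24}$.

Summing over the powers of two $L$ gives

$$V(\mu)\le Cs+C\sum_jv_j\sum_{L<L_j}L^2+Cs\sum_LL^2e^{-L/24}\le C\sum_jv_jL_j^2\le C\,\mathcal V(\mu).$$

The second assertion follows because $s\le d/4$ and $v\log^2(1/v)$ is bounded on $(0,1]$. ∎

*Proof of Theorem 3.* Hadamard's inequality gives $\mu(x)\le\det M_x\le\prod_{j\in x}p_j$. Hence $H\ge\sum_jp_j\log(1/p_j)$. Adding the same inequality for the complement yields

$$2H\ge\sum_j\Big(p_j\log\frac1{p_j}+(1-p_j)\log\frac1{1-p_j}\Big)\ge\sum_jv_j\log\frac1{v_j}\ge s.$$

The first inequality is a special case of a result of Anari et al. (2018).

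Put $v_0=(H/(ed))^2\le e^{-2}$. The items with $v_j\ge v_0$ contribute at most $4H\log(ed/H)$ to $\sum_jv_j\log^2(1/v_j)$. Since $v\log^2(1/v)$ increases on $(0,e^{-2}]$, the other items contribute at most $dv_0\log^2(1/v_0)\le CH$. Theorem 2 now gives the upper bound. In the stated range of $H$, the term $\log(ed/H)$ dominates.

For the lower bound, note that $H\le d/e$ in this range. There is thus an i.i.d. model with entropy $H$ and purchase probability $p<1/4$. Its entropy has order $dp\log(1/p)$, so $\log(ed/H)$ has order $\log(1/p)$. By (1), its varentropy has order $dp\log^2(1/p)$, which is the order of $H\log(ed/H)$. ∎

*Proof of Theorem 4.* Let $\mu$ be the true law of the customer's observed basket, and let $\mu_{\rm pool}$ be the pooled marginal. Put $F=\log(\mu/\mu_{\rm pool})$.

Every exchange satisfies $|\Delta F|\le2\beta$, so $(\Delta F)^2=4\beta^2\chi_0(\Delta F/(2\beta))$. Lemmas A2 and A3 give $\operatorname{Var}F\le C\beta^2s$. Since $-\log\mu_{\rm pool}=-\log\mu+F$, Theorem 2 gives

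$$\operatorname{Var}(\mathrm{pscore})\le C\,\frac{\mathcal V(\mu)+\beta^2s}{H(\mu_{\rm pool})^2}.$$

Misclassification requires the score to differ from its mean by at least half the minimum gap between the segment means. Chebyshev's inequality completes the proof. ∎
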